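# One Piece at a Time: A Short Optimality Proof for Homogeneous Virtual Machine Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Wu, Tang, and Lu gave optimal algorithms for placing equal-size requests for virtual machines (VMs) on a fixed set of identical physical machines (PMs), when one request fits on one PM and the total capacity suffices. They treat three network cost functions by separate swapping arguments. We give a simpler proof of this result. Its one idea is to erase a connected part of a solution and refill it greedily. This shows that every piece placed by their recursive algorithm is consistent with an optimal solution, and it settles two of the cost functions together. The third follows from their balancing procedure and a one-line inequality. The proof is self-contained, allows unused capacity, and also covers every cost that is a sum of one concave function of the piece sizes, vanishing at zero.**

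***Index Terms*—Concave cost, data center, Euclidean algorithm, item fragmentation, virtual machine placement.**

## I. Introduction

A tenant of a data center asks for a group of VMs that communicate with one another. When PMs are scarce, some groups must be cut into *pieces* on different PMs, and traffic between the pieces creates a network cost. Li, Wu, Tang, and Lu [1] showed that minimizing this cost is NP-hard in general. Their main positive result solves the *homogeneous* case, in which all requests have the same size. A recursion modeled on the Euclidean algorithm minimizes the number of pieces [1, Theorem 2] and a cost based on separated VM pairs [1, Theorem 4]. After a balancing pass, it minimizes the sum of the squared piece counts [1, Theorem 3].

The proof of Theorem 2 in [1] normalizes an optimal placement by two different sequences of swaps, one for each half of a recursion level, and then compares cost recurrences. Theorem 4 needs a further swapping procedure, guided by a coloring of the pieces. In each procedure, one must follow the effect of repeated swaps on the other PMs and requests.

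We replace these three procedures by a single count. The paper makes the following contributions.

(1) We prove Theorem 2 of [1] from one short claim. The claim rests on two facts: a connected graph on $N$ vertices has at least $N-1$ edges, and greedy filling of $N$ requests and PMs creates at most $N-1$ pieces. By allowing requests to be partly served, we make requests and PMs symmetric, so the same claim covers both halves of the recursion.

(2) The count works with an arbitrary charge per piece. Theorem 4 of [1] then follows from an identity, as does optimality for concave costs. We also derive Theorem 3 of [1], so the whole homogeneous result is obtained at full strength.

Section II fixes the model, and Section III contains the algorithms and all proofs. Section IV discusses earlier work, and Section V concludes.

## II. Problem Statement

### A. Problem Description

There are $n$ requests of $r$ VMs each, and $m$ PMs of $c$ slots each. These are positive integers with

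$$r\le c,\qquad nr\le mc. \tag{1}$$

In [1], $m$ is fixed at $\lceil nr/c\rceil$. Any larger $m$ is also allowed here.

*Definition 1 (Placement):* A *placement* is an $n\times m$ matrix $X=(x_{ij})$ of nonnegative integers whose row sums equal $r$ and whose column sums are at most $c$. Its positive entries are the *pieces*. The number of pieces in row $i$ is $K_i$, and request $i$ is *unsplit* if $K_i=1$.

### B. Cost Function

The three objectives of [1] are as follows.

*Centralized Model Cost Function (CCF):* $\phi^{(1)}=\sum_i K_i$.

*Distributed Model Cost Function (DCF):* $\phi^{(2)}=\sum_i K_i^2$.

*Enhanced Distributed Model Cost Function (E-DCF):* $\phi^{(3)}=\sum_i\phi_i^{(3)}$, where $\phi_i^{(3)}=\frac12\sum_j x_{ij}(r-x_{ij})$ if $K_i>1$, and $\phi_i^{(3)}=1$ if $K_i=1$.

We use one auxiliary quantity. Write $y^+=\max(y,0)$. For an integer $t\ge1$, say that an entry $x$ *earns* $(x-t)^+$, and define the *profit* of a matrix by

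$$P_t(X)=\sum_{i,j}(x_{ij}-t)^+ .$$

The entries of a placement sum to $nr$, so

$$\phi^{(1)}=nr-P_1. \tag{2}$$

## III. Homogeneous Case

### A. Centralized Model Cost Function

Algorithm 1 is the recursive algorithm of [1]. We follow its verbal description there, and make the stop at $v=0$ explicit.

---

**Algorithm 1** $RBP(m,c,n,r)$, from [1]

1. Set $\alpha=\lfloor c/r\rfloor$ and $u=c \bmod r$.
2. If $n\le\alpha m$, put each request whole on any PM with room for it, and stop.
3. Put $\alpha$ whole requests on every PM. Set $n'=n-\alpha m$.
4. Set $\beta=\lfloor r/u\rfloor$ and $v=r\bmod u$.
5. Let each of the $n'$ remaining requests fill the $u$ free slots of $\beta$ PMs.
6. If $v>0$, apply $RBP(m-\beta n',u,n',v)$ to what remains.

---

The algorithm is well defined. After line 3 we have $0<n'r\le mu$, so $u>0$. Subtracting $\beta n'u$ gives $0\le n'v\le(m-\beta n')u$. Hence line 5 has enough PMs, and the recursive call again satisfies (1). The recursion ends because $v<u<r$.

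View the algorithm as placing one piece per step. Before a step, let $a_i$ denote the remaining demands of the unfinished requests, and $b_j$ the free capacities of the PMs that are not full. The step places a piece of size $s=\min(a_i,b_j)$ in some cell $(i,j)$. We need only the following property.

**(U)** Either all the remaining demands equal $s$ (lines 2 and 3), or all the free capacities equal $s$ (line 5).

*Theorem 1:* Under (1), the output of Algorithm 1 maximizes $P_t$ among all placements, for every integer $t\ge1$. In particular, by (2), it is optimal under CCF.

*Proof:* Fix $t$. A *plan* for bounds $(a_i)$, $(b_j)$ is a nonnegative integer matrix with row sums at most $a_i$ and column sums at most $b_j$. Call it *optimal* if it maximizes $P_t$ among plans. Every placement is a plan for the initial bounds, so it suffices to show that the algorithm builds an optimal plan.

*Claim. If all row bounds equal $s$ and $b_j\ge s$, then for any row $i$ some optimal plan has $x_{ij}=s$.*

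Take an optimal plan and erase its entries of size at most $t$, which earn nothing. Every remaining piece $x$ earns exactly $x-t$. If column $j$ is now empty, replace row $i$ by the single piece $x_{ij}=s$. This loses nothing, since a row earns at most $(s-t)^+$.

Otherwise, regard the pieces as edges joining rows to columns. Let $I$ and $J$ be the rows and columns of the connected component containing column $j$. They have no pieces outside $I\times J$. Put

$$k=|I|+|J|-1,\qquad w=\min\Big(s|I|,\ \sum_{\ell\in J}b_\ell\Big).$$

The component has at least $k$ pieces, of total size at most $w$. Thus **it earns at most $w-tk$**.

Erase it and refill $I\times J$ greedily, starting in column $j$: while some row and some column are both below their bounds, put as much as possible in their common cell. Each piece brings a new row or column to its bound, and just before the last piece, a row and a column are still below theirs. So there are at most $k$ new pieces. Their total size is $w$, because at the end all rows of $I$ or all columns of $J$ are at their bounds. Since $(x-t)^+\ge x-t$, **the new pieces earn at least $w-tk$**. The new plan is therefore optimal. Its first new piece has size $s$ and lies in column $j$. All row bounds are equal, so we may interchange the row of that piece with row $i$. This proves the claim.

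The definitions of plan and profit are symmetric, so the claim also holds with rows and columns interchanged. By (U), at every step some optimal plan for the current bounds contains the algorithm's next piece. That piece exhausts its row or its column. Hence the plans containing it consist precisely of that piece and a plan for the bounds left after the step, and the profits add. After the last step no request remains, and the empty plan is optimal. Induction on the number of remaining steps completes the proof. ■

### B. Distributed Model Cost Function

For DCF, Li et al. spread the cuts over different requests by Algorithm 2.

---

**Algorithm 2** $construction(m,c,n,r)$, from [1]

1. Run Algorithm 1.
2. For each request $i$ with $K=K_i>2$, let $j_1,\dots,j_K$ be the PMs holding its pieces, in order of creation. For $\kappa=K,K-1,\dots,2$, exchange all VMs of request $i$ now on $j_\kappa$ with equally many VMs of an unsplit request on $j_{\kappa-1}$.

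---

The feasibility check below follows [1].

*Theorem 2:* Under (1), Algorithm 2 is well defined and its output is optimal under DCF.

*Proof:* In Algorithm 1, a piece that does not finish its request fills its PM, so each PM receives at most one such piece. Each PM therefore plays the role of $j_{\kappa-1}$ at most once. If any exchange is needed, the first call of Algorithm 1 gave every PM $\alpha\ge1$ unsplit requests. These remain untouched until their PM plays that role, so the required unsplit request exists.

An exchange moves between $1$ and $r-1$ VMs each way, since request $i$ has pieces on both PMs. It merges two pieces of request $i$ and cuts one unsplit request in two. Thus, at the end, every $K_i$ is $1$ or $2$, and $\sum_iK_i$ still has the minimum value $S$ given by Theorem 1. For any placement, $(K_i-1)(K_i-2)\ge0$ yields

$$\sum_iK_i^2\ \ge\ 3\sum_iK_i-2n\ \ge\ 3S-2n .$$

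The output of Algorithm 2 attains equality in both places. ■

### C. Enhanced Distributed Model Cost Function

This cost needs no further rearrangement of pieces.

*Theorem 3:* Under (1), the output of Algorithm 1 is optimal under E-DCF.

*Proof:* If $r=1$, every placement costs $n$. Let $r\ge2$. In each row of a placement,

$$\frac12\sum_jx_{ij}(r-x_{ij})=\binom r2-\sum_j\binom{x_{ij}}2=\binom r2-\sum_j\sum_{t=1}^{r-1}(x_{ij}-t)^+ .$$

E-DCF adds $1$ for each unsplit request, and the number of these is $P_{r-1}$. Hence

$$\phi^{(3)}=n\binom r2-\sum_{t=1}^{r-2}P_t. \tag{3}$$

By Theorem 1, Algorithm 1 maximizes every term of the sum. ■

For example, take $(m,c,n,r)=(5,8,8,5)$, the instance in Fig. 4 of [1]. Algorithm 1 leaves five requests unsplit and cuts the others as $3+2$, $3+2$, and $3+1+1$. Then $(P_1,P_2,P_3)=(28,18,10)$. The optimal costs are $40-28=12$ under CCF, $3\cdot12-16=20$ under DCF, and $80-56=24$ under E-DCF.

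More generally, let $f$ be concave on $\{0,\dots,r\}$ with $f(0)=0$. Comparing second differences gives

$$f(x)=f(1)\,x-\sum_{t=1}^{r-1}d_t\,(x-t)^+,\qquad d_t=2f(t)-f(t-1)-f(t+1)\ge0 .$$

So $\sum_{i,j}f(x_{ij})=f(1)nr-\sum_td_tP_t$ for every placement. Under (1), Algorithm 1 minimizes this cost as well.

## IV. Related Work

The model, both algorithms, and their optimality under the three cost functions are due to Li et al. [1]. Their NP-hardness theorem and their results on unequal requests are not treated here.

The closest mathematical work concerns nonnegative $n\times m$ matrices with constant row sums and constant column sums, which is the case $nr=mc$. Loukaki [2] and Etkind and Lev [3] showed that the minimum number of positive entries is $n+m-\gcd(n,m)$, and both give Euclidean constructions. Proposition 2.1 in the arXiv version of [2] plays a role similar to our claim. It is proved by an extremal choice and two cases of $2\times2$ exchanges. The gcd formula does not extend to unused capacity: for $(m,c,n,r)=(3,8,4,5)$ the optimum has five pieces, while the formula gives six.

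The ingredients of our proof are standard. Greedy filling with at most $|I|+|J|-1$ entries is the usual construction of a basic solution of the transportation problem [4]. Describing a packing by a graph and repacking its connected components are known techniques in bin packing with item fragmentation [5], [6]. Testing concave costs through the functions $(x-t)^+$ comes from majorization theory [7].

Related ideas also appear in minimum-entropy coupling. Dall'Aglio and Bona [8, Example 2] describe the Euclidean reduction for two uniform marginals. Compton et al. [9] and Wang [10] bound the concave cost of greedy couplings for general marginals, the latter through sums truncated at a threshold $t$.

What we add is the application of component repacking to partial plans, after discarding the pieces of size at most $t$. This lets one argument handle unused capacity, both halves of the recursion, and all thresholds. We know of no earlier proof of the theorems of [1] along these lines.

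## V. Conclusion

For equal requests on identical PMs satisfying (1), each step of the recursive algorithm of Li et al. takes place when either the remaining demands or the free capacities are all equal. One greedy refill shows that such a step preserves optimality for every profit $P_t$. Optimality under CCF and E-DCF follows from identities (2) and (3), and optimality under DCF follows after balancing.
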